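\documentclass{amsart}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\W}{\mathbb W}
\newcommand{\MP}{\mathfrak m}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Av}[1]{\Big\langle #1\Big\rangle}

\begin{document}

\title[The M\'ezard--Parisi bound]{The M\'ezard--Parisi Bound for Optimal Transport between Poisson Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider equivariant couplings of two independent Poisson processes of intensity $t$ on a Riemannian manifold with a cocompact group action. If the group is sofic, which covers $\R^n$ and hyperbolic space, we prove that the mean field value of M\'ezard and Parisi is a lower bound for the mean transportation cost at every intensity. For instance, in these two spaces the ball reaching from a point to its partner has mean volume at least $\pi^2/(6t)$. In hyperbolic space the bound is attained as $t\to0$ when the cost is any positive power of this volume. On the universal cover of a closed negatively curved manifold we compute the $L^p$ transportation distance of the two processes up to $o(1)$ as $t\to0$. In the hyperbolic plane it is $\log\frac1{\pi t}+1-2\gamma+o(1)$, with Euler's constant $\gamma$. In this limit the $L^p$ optimal couplings are asymptotically unique and asymptotically matchings.
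\end{abstract}
\maketitle

\section{Introduction and Statement of Main Results}

Let $M$ be a complete, connected, non-compact Riemannian manifold with distance $d$ and volume $m$. Following Huesmann \cite{H}, we fix a group $G$ of isometries whose action is free, properly discontinuous and cocompact, and a bounded fundamental region $B_0$. Let $\lambda$ and $\mu$ be independent Poisson processes with intensity measure $tm$, $t>0$. We call their points red and blue. A coupling gives a weight $q(x,y)\geq0$ to each pair of a red point $x$ and a blue point $y$, so that the weights at every point sum to one. It is equivariant if it commutes with the action of $G$. Its \emph{mean transportation cost per point} is
$$\mathfrak C(q)\ :=\ \frac1{t\,m(B_0)}\,\EE\bigg[\sum_{x\in\lambda\cap B_0}\ \sum_{y\in\mu}c(x,y)\,q(x,y)\bigg].$$
We write $\mathfrak c_t$ for the infimum over all equivariant couplings. For $c=d^p$ we put $\W_p(\lambda,\mu)=\mathfrak c_t^{1/p}$. Up to normalization this is the metric introduced in \cite{H}.

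\medskip
The theory in \cite{H} does not give the value of the optimal cost. Moreover, its construction of optimal couplings needs $G$ to be amenable, which excludes negative curvature, and its uniqueness theorem needs one absolutely continuous marginal. Much more is known about the \emph{mean field model}, in which the costs of all pairs are made independent. M\'ezard and Parisi \cite{MP85} predicted its optimal cost, and Aldous \cite{A} proved their value $\pi^2/6$. We show that the mean field value bounds the geometric one, and that the two agree for dilute processes in hyperbolic space.

\medskip
Distances will be measured by volume. Put
$$V(r)\ :=\ \frac1{m(B_0)}\int_{B_0}m(B(x,r))\,m(dx).$$
A \emph{profile} is a continuous increasing function $f:(0,\infty)\to\R$ which is integrable at $0$ and tends to infinity. Since $V$ is a homeomorphism of $\R_+$, every cost function of \cite{H} has the form $c=f(tV(d))$. For a real random variable $X$ with tail $F(u)=\PP(X>u)$ and an independent copy $X'$ put $\mathcal S(X)=-\int_\R F\log F\,du$ and
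$$\mathcal M_f(X)\ :=\ 2\,\EE X+2\,\mathcal S(X)-\int_0^\infty\EE\big(X+X'-f(s)\big)_+\,ds .$$
The \emph{M\'ezard--Parisi value} of $f$ is
$$\MP(f)\ :=\ \sup\{\mathcal M_f(X):X\text{ bounded}\}.$$
The Euler--Lagrange equation of $\mathcal M_f$ is $F(u)=\exp(-\int_0^\infty F(f(s)-u)\,ds)$, the equation of \cite{MP85}. The number $\MP(f)$ depends neither on $M$ nor on $t$.

Recall that $G$ is \emph{sofic} if its labelled Cayley graph is a local limit of finite labelled graphs. Amenable groups and residually finite groups are sofic. In particular, $G$ is sofic if $M$ is $\R^n$ or hyperbolic space $\HH^n$. Our first main result is

\begin{theorem}\label{thm1}
Assume that $G$ is sofic. For every $t>0$, every profile $f$ and the cost $c=f(tV(d))$,
$$\mathfrak c_t\ \geq\ \MP(f).$$
In particular, under every equivariant coupling the mean of $tV(d)$ is at least $\pi^2/6$, and the mean of $\log(tV(d))$ is at least $1-2\gamma$, where $\gamma$ is Euler's constant.
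\end{theorem}

Without the term $2\mathcal S(X)$, the inequality $\mathfrak c_t\ge\mathcal M_f(X)$ would be weak duality with independent random potentials. The content of the theorem is that this term can be added. The proof also applies to the classical Euclidean assignment problem. Let $v_n$ be the volume of the unit ball of $\R^n$.

\begin{corollary}\label{cube}
Let $x_i,y_i$ be independent uniform points in $[0,1]^n$. For all $n\geq1$ and $p>0$,
$$\liminf_{N\to\infty}\ N^{p/n-1}\,\EE\bigg[\min_{\sigma\in S_N}\sum_{i=1}^N|x_i-y_{\sigma(i)}|^p\bigg]\ \geq\ v_n^{-p/n}\,\MP(s^{p/n}).$$
For $p=n$ the lower limit is at least $\pi^2/(6v_n)$.
\end{corollary}

The next result shows that the constant in Theorem \ref{thm1} cannot be improved for any power profile.

\begin{theorem}\label{thm2}
Let $M=\HH^n$, $n\geq2$, and $c=(tV(d))^\alpha$ with $\alpha>0$. Then
$$\lim_{t\to0}\mathfrak c_t\ =\ \MP(s^\alpha).$$
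For $\alpha=1$ the limit is $\pi^2/6$.
\end{theorem}

For the cost $d^p$ no homogeneity is needed. We say that $M$ is \emph{negatively curved} if it is simply connected, of dimension at least two, and has negative sectional curvature. Then, by a theorem of Margulis \cite{M}, there are $h>0$ and a positive continuous function $\kappa$ such that
\begin{equation}\label{margulis}
N(x,y,r):=\#\{g\in G:d(x,gy)\leq r\}\ \sim\ \kappa(x,y)\,e^{hr}\qquad(r\to\infty).
\end{equation}
Let $b$ be the continuous $G$-invariant function on $M$ which solves
\begin{equation}\label{sinkhorn}
\int_{B_0}\kappa(x,y)\,e^{b(x)+b(y)}\,m(dy)\ =\ 1\qquad\text{for all }x
\end{equation}
(see section \ref{s:neg}), and let $\bar b$ be its mean over $B_0$.

\begin{theorem}\label{thm3}
Let $M$ be negatively curved and $1\leq p<\infty$. As $t\to0$,
$$\W_p(\lambda,\mu)\ =\ \frac1h\Big(\log\frac1t+2\bar b+1-2\gamma\Big)+o(1).$$
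In the hyperbolic plane, $\W_p(\lambda,\mu)=\log\frac1{\pi t}+1-2\gamma+o(1)$.
\end{theorem}

Huesmann \cite{H} conjectured that in $\R^n$ the optimal coupling of two independent Poisson processes is unique, and is a matching, whenever its cost is finite. We prove an asymptotic counterpart in negative curvature and find the law of the transport distance. Put
$$s_t(x,y)\ :=\ t\,e^{h\,d(x,y)-b(x)-b(y)}.$$

\begin{theorem}\label{thm4}
Consider the situation of Theorem \ref{thm2} with $\alpha=1$, or that of Theorem \ref{thm3}. Let $q_t$ and $q'_t$ be optimal equivariant couplings. As $t\to0$:
\begin{itemize}
\item[i)] the mean over red points $x$ of $\max_yq_t(x,y)$ tends to $1$;
\item[ii)] the mean over red points $x$ of $\sum_y|q_t(x,y)-q_t'(x,y)|$ tends to $0$;
\item[iii)] the law of $s_t(x,y)$ under $q_t$ converges weakly to the law with density
$$\frac{e^{-s}(e^{-s}-1+s)}{(1-e^{-s})^2},\qquad\text{respectively}\qquad\int_0^\infty e^{-u-s/u}\,du=2\sqrt s\,K_1(2\sqrt s).$$
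\end{itemize}
\end{theorem}

We do not prove uniqueness for fixed $t$. Theorems \ref{thm3} and \ref{thm4} do not assume that $G$ is sofic.

\medskip
M\'ezard and Parisi \cite{MP88} proposed the mean field model as an approximation to Euclidean matching, and the two were compared numerically in \cite{HBM}. Talagrand \cite{T} found the leading behaviour of the Euclidean cost in high dimension. For the existence of the Euclidean constants in dimension at least three see \cite{GT} and the references there, and for the role of boundary conditions see \cite{HW}. In the plane the normalized quadratic cost diverges, and its leading coefficient was found in \cite{AST}. We know of no earlier proof that the mean field value is a bound in a fixed dimension at least three. Our proof enlarges the model by external fields and compares it with a variational formula. This strategy is familiar from spin glasses, see Guerra \cite{G} and Mourrat \cite{Mo}. Here the differential inequality comes from the Harris inequality.

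On non-amenable graphs, equivariant matchings were constructed by Lyons and Nazarov \cite{LN}. Spinka and Yakir \cite{SY} obtained Poisson matchings whose tail has the optimal order. These works do not concern the minimal cost. The low intensity limit of hyperbolic Voronoi tessellations is studied in \cite{DCELU}. Our treatment of the limiting tree follows Aldous \cite{A}, to whom the first density in Theorem \ref{thm4} is due, together with Bandyopadhyay \cite{B} and W\"astlund \cite{Wa}.

\subsection{Outline}
Section \ref{s:su} fixes notation and collects the geometric facts. In section \ref{s:bd} we prove an inequality for finite Poisson processes and deduce Theorem \ref{thm1} and Corollary \ref{cube}. Section \ref{s:tree} identifies the local limit as $t\to0$. Couplings of almost optimal cost are constructed in section \ref{s:con}. Theorems \ref{thm2}, \ref{thm3} and \ref{thm4} are proved in section \ref{s:u}.

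\section{Set-up}\label{s:su}

\subsection{The setting}
We work on the Polish space $\Omega$ of pairs $\omega=(\lambda,\mu)$ of locally finite counting measures. The action of $G$ on $\Omega$ is continuous and almost surely free. Extra randomness would not lower $\mathfrak c_t$, because conditioning a coupling on $\omega$ preserves its cost. For the Mecke formula, the Harris inequality and the chaos expansion we refer to \cite{LP}.

A function $\phi(x)=\phi(x,\omega)$ on the points of one colour is equivariant if $\phi(gx,g\omega)=\phi(x,\omega)$. Its mean is
$$\av\phi\ :=\ \frac1{t\,m(B_0)}\,\EE\sum_{x\in B_0}\phi(x),$$
the sum running over the points of that colour. For an equivariant set $A$ of such points we put $|A|=\av{1_A}$. The mass transport principle (see \cite{H}) says that an equivariant function $k$ of a red point $x$ and a blue point $y$ satisfies
$$\|k\|\ :=\ \Av{\sum_y|k(x,y)|}\ =\ \Av{\sum_x|k(x,y)|}.$$
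By the definition of $V$, for $\varphi\geq0$,
\begin{equation}\label{push}
\frac t{m(B_0)}\int_{B_0}\int_M\varphi\big(tV(d(x,y))\big)\,m(dy)\,m(dx)\ =\ \int_0^\infty\varphi(s)\,ds .
\end{equation}

\subsection{Couplings and partial couplings}
In a \emph{partial coupling} the weights at every point sum to at most one. If $q$ is an equivariant partial coupling, the unused mass per point is $1-\|q\|$ for both colours. Arbitrary weights $k\ge0$ can be \emph{trimmed} to the partial coupling
$$\hat k(x,y)\ :=\ k(x,y)\Big/\max\Big\{1,\sum_{y'}k(x,y'),\sum_{x'}k(x',y)\Big\}.$$
The mass removed is at most the excess over one of the row sums plus that of the column sums. Hence, for equivariant $k$ and every equivariant partial coupling $q$,
\begin{equation}\label{trim}
\|\hat k-q\|\ \leq\ 3\,\|k-q\|.
\end{equation}

\begin{lemma}\label{duality}
Let $c\geq0$ be continuous and $G$-invariant, with $c\to\infty$ as $d\to\infty$. Then $\mathfrak c_t$ is the supremum of $\av\phi-\av\psi$ over all bounded equivariant $\phi$ on the red and $\psi$ on the blue points with $\phi(x)-\psi(y)\leq c(x,y)$. If $\mathfrak c_t<\infty$, an optimal coupling exists.
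\end{lemma}

\begin{proof}
The supremum is at most $\mathfrak c_t$ by mass transport. The red and the blue mean define two probability measures on the Polish space $\overline{B_0}\times\Omega$. Consider the transport problem between them with the lower semicontinuous cost
$$\big((x,\omega),(y,\omega')\big)\ \mapsto\ \inf\{c(x,gy):g\omega'=\omega\},\qquad\inf\emptyset=\infty.$$
By Kantorovich duality \cite[Theorem 5.10]{V} it has a minimizer, and its value is a supremum over bounded potentials. These potentials extend equivariantly from $B_0$. If the value is finite, then given $(x,\omega)$ the minimizer selects a translate of $(y,\omega)$ for a blue point $y$ of $\omega$. Let $q(x,y)$ be the conditional probability of $y$, extended equivariantly. The row sums of $q$ are one. Mass transport gives $\av{\psi(y)\sum_xq(x,y)}=\av\psi$ for all bounded $\psi$, so the column sums are one as well. The cost of $q$ is the value of the transport problem.
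\end{proof}

\subsection{Two test variables}\label{s:test}
If $X$ is logistic, $F(u)=1/(1+e^u)$, then $\EE X=0$, $\EE X^2=\pi^2/3$ and $\mathcal S(X)=\int_0^1\frac{-\log z}{1-z}\,dz=\pi^2/6$. For $f(s)=s$ this gives
\begin{equation}\label{logistic}
\mathcal M_f(X)\ =\ \frac{\pi^2}3-\frac14\,\EE(X+X')^2\ =\ \frac{\pi^2}6 .
\end{equation}
If $e^X$ is exponential with mean one, then $\EE X=-\gamma$ and $\mathcal S(X)=1$. For $f=\log$ this gives
\begin{equation}\label{gumbel}
\mathcal M_f(X)\ =\ -2\gamma+2-\EE\,e^{X+X'}\ =\ 1-2\gamma .
\end{equation}
In both cases $\mathcal M_f(X)\leq\MP(f)$, by truncating $X$ and dominated convergence.

\subsection{Negative curvature}\label{s:neg}
Here and in sections \ref{s:tree}--\ref{s:u}, $M$ is negatively curved and $t$ is small. Constants $C$ do not depend on $t$.

Moving $x$ and $y$ by at most $\epsilon$ changes each distance in \eqref{margulis} by at most $2\epsilon$. Hence \eqref{margulis} holds uniformly in $x,y$, and $m(B(x,r))\leq Ce^{hr}$ for all $r$. The kernel $\kappa$ is symmetric and bounded away from $0$ and $\infty$. By Birkhoff's theorem \cite{Bi}, the map $u\mapsto1/\int_{B_0}\kappa(\cdot,y)u(y)\,m(dy)$ is a strict contraction of the positive continuous functions on $M/G$ in Hilbert's projective metric. Its fixed ray contains exactly one solution $e^b$ of \eqref{sinkhorn}. From \eqref{margulis} and \eqref{sinkhorn} we get, for every $a>0$ and uniformly in $x$,
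\begin{equation}\label{intensity}
t\,m\{y:s_t(x,y)\leq a\}\ \leq\ Ca,\qquad t\,m\{y:s_t(x,y)\leq a\}\ \to\ a\quad(t\to0).
\end{equation}
In $\HH^n$ the function $b$ is constant and $V(r)\sim e^{hr-2b}$. In $\HH^2$ we have $h=1$ and $e^{-2b}=\pi$.

Since $M$ is Gromov hyperbolic, there is $\delta$ such that any four points satisfy
$$d(x_1,x_2)+d(x_3,x_4)\leq\max\{d(x_1,x_3)+d(x_2,x_4),\,d(x_1,x_4)+d(x_2,x_3)\}+\delta .$$
We use two consequences. First, $B(x,r)\cap B(y,r)$ lies within distance $r-d(x,y)/2+\delta$ of the midpoint of $x$ and $y$. Thus
\begin{equation}\label{lens}
m\big(B(x,r)\cap B(y,r)\big)\ \leq\ Ce^{hr}e^{-h\,d(x,y)/2}.
\end{equation}
Second, for any point $o$,
\begin{equation}\label{cap}
\operatorname{diam}\{y\in B(x,r):d(o,y)\leq d(o,x)\}\ \leq\ r+\delta .
\end{equation}

We treat two families of cost functions together.
\begin{itemize}
\item[(A)] $M=\HH^n$, $c_t=(tV(d))^\alpha$ and $f(s)=s^\alpha$.
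\item[(B)] $f=\log$ and, with $r_t=h^{-1}\log(1/t)$,
$$c_t(x,y)\ =\ h\,\frac{d(x,y)^p-r_t^p}{p\,r_t^{p-1}}-b(x)-b(y).$$
\end{itemize}
In (B) the optimal couplings are those for $d^p$, since the terms with $b$ contribute $-2\bar b$ to the cost of every equivariant coupling. In both cases
\begin{equation}\label{costs}
\log s_t-C\ \leq\ c_t\ \leq\ C(1+s_t)^C,
\end{equation}
and $c_t-f(s_t)\to0$ uniformly on $\{1/a\leq s_t\leq a\}$ for every $a$. In (B) the lower bound is the convexity of $r\mapsto r^p$.

\section{Optimal Matchings on bounded sets}\label{s:bd}

In finite volume it is convenient to maximize a weight and to allow unmatched points. No geometry is involved in the following statement. Put $\ell(z)=z\log z-z+1$.

\begin{proposition}\label{finite}
Take independent red and blue Poisson processes with the same finite intensity measure $\rho$ on a space $S$. Let $0\leq w\in L^1(\rho\otimes\rho)$, and let $W$ be the maximum of $\sum w(x,y)$ over all partial matchings of red to blue points. Let $Z,Z'\geq0$ be independent bounded random variables with distribution function $H$. Then
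$$\EE W\ \leq\ 2\rho(S)\int_0^\infty\ell(H(u))\,du+\iint\EE\big(w(x,y)-Z-Z'\big)_+\,\rho(dx)\,\rho(dy).$$
\end{proposition}

\begin{proof}
Both sides are Lipschitz functions of $w\in L^1$. By approximation and scaling we may assume that $w$ and $Z$ take values in $\{0,\dots,k\}$ and that $w$ is constant on products of the cells of a finite partition of $S$. A \emph{type} $i$ is a cell together with a colour. It has an intensity $\rho_i$. The weights form a symmetric matrix $(w_{ij})$, where $w_{ij}=0$ for types of equal colour.

\medskip
i) \emph{An enlarged model.} We let each point carry a mark $a\in\{0,\dots,k-1\}$, and give the pair $(i,a),(j,a')$ the weight $w_{ij}-a-a'$. Let $\eta_i(u)$ be the intensity of points of type $i$ with mark at most $u$, where $0\leq u<k$. We allow all $\eta$ which are nondecreasing in $u$ and satisfy $0\leq\eta_i\leq\rho_i$. Let $\Phi(\eta)$ be the expected maximal weight. The original model is $\eta_i\equiv\rho_i$.

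For arrays $A=(A_i(u))$ and $B=(B_i(u))$ put
$$(A,B)=\sum_{i,u}A_i(u)B_i(u),\qquad(KA)_i(u)=\sum_jA_j(w_{ij}-1-u),$$
where $A_j(v)=0$ for $v<0$. Products and functions of arrays are taken entrywise. The operator $K$ is symmetric. It maps nonnegative arrays which are nondecreasing in $u$ to nonnegative arrays which are nonincreasing in $u$. Note that
\begin{equation}\label{count}
(w_{ij}-a-a')_+\ =\ \#\{(u,v):u\geq a,\ v\geq a',\ u+v=w_{ij}-1\}.
\end{equation}
Thus $\frac12(\eta,K\eta)$ is the expected sum of all positive weights, and
\begin{equation}\label{trivial}
\Phi(\eta)\ \leq\ \tfrac12(\eta,K\eta).
\end{equation}
For an array $H$ with values in $[0,1]$, nondecreasing in $u$, put
$$\mathcal E(\eta,H)\ :=\ (\eta,\ell(H))+\tfrac12\big(\eta H,K(\eta H)\big)\ \geq\ 0.$$
We show that $\Phi(\eta)\leq\mathcal E(\eta,H)$ for all $\eta$ and $H$. By \eqref{count}, the case $\eta_i\equiv\rho_i$, $H_i(u)=\PP(Z\leq u)$ is the assertion.

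\medskip
ii) \emph{Adding one point.} Let $Z_i(\omega)\in\{0,\dots,k\}$ be the increase of the maximal weight when a point $(i,0)$ is added to the configuration $\omega$. Put $F_i(u)=\PP(Z_i\leq u)$. Adding $(i,a)$ instead gains $(Z_i-a)_+$. The mean gain $\sum_{u\geq a}(1-F_i(u))$ is the derivative of $\Phi$ with respect to the intensity of $(i,a)$. Hence the derivative of $\Phi$ in a direction $\dot\eta$ is
\begin{equation}\label{russo}
(\dot\eta,1-F).
\end{equation}
Distinguishing the possible partners of the new point, we find
\begin{equation}\label{cavity}
Z_i(\omega)\ =\ \max\Big\{0,\ \max_{y=(j,a)\in\omega}\big[w_{ij}-\max\{a,Z_j(\omega-y)\}\big]\Big\}.
\end{equation}
Write $\omega\preceq\omega'$ if $\omega'$ arises from $\omega$ by adding blue and deleting red points. For this order $Z_i$ is increasing if $i$ is red and decreasing if $i$ is blue. This is due to Shapley \cite{Sh}. It follows from \eqref{cavity} by induction on the total number of points of $\omega$ and $\omega'$.

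By \eqref{cavity}, $Z_i>u$ if and only if some $y=(j,a)\in\omega$ satisfies
$$\max\{a,Z_j(\omega-y)\}\ \leq\ w_{ij}-1-u.$$
By the Mecke formula the expected number of such $y$ is $K(\eta F)_i(u)$. Split each class $(j,a)$ into $l$ independent subclasses of equal intensity. The events that a given subclass contains such a $y$ are all increasing if $i$ is red, and all decreasing if $i$ is blue. Their probabilities are $O(1/l)$ and sum to at most $K(\eta F)_i(u)$. Apply the Harris inequality to their complements and let $l\to\infty$. This gives
\begin{equation}\label{harris}
\log F+K(\eta F)\ \geq\ 0.
\end{equation}

\medskip
iii) \emph{A maximum point.} Fix $\epsilon>0$. The continuous function
$$J(\eta,H)\ :=\ \Phi(\eta)-\mathcal E(\eta,H)-\epsilon\,(\eta,1)$$
attains its maximum on the compact set of admissible pairs. Let $(\eta,H)$ be a maximum point. The array $H'=e^{-K(\eta H)}$ is admissible. By convexity of $\ell$,
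$$\mathcal E\big(\eta,H+\tau(H'-H)\big)\leq\mathcal E(\eta,H)-\tau\big(\eta,\,\ell(H)-\ell(H')-\ell'(H')(H-H')\big)+O(\tau^2).$$
Since $\ell$ is strictly convex, $H=H'$ wherever $\eta>0$. Replacing $H$ by $H'$ therefore changes neither $\eta H$ nor $J$. So we may assume
\begin{equation}\label{fixed}
\log H+K(\eta H)\ =\ 0.
\end{equation}

\medskip
iv) \emph{Comparison.} Subtract \eqref{fixed} from \eqref{harris} and use $\log z\leq z-1$:
$$\frac{F-H}H+K\big(\eta(F-H)\big)\ \geq\ 0.$$
Multiply by $-\eta H\log H\geq0$ and sum. By \eqref{fixed} and the symmetry of $K$,
\begin{equation}\label{key}
(\eta g,F-H)\ \geq\ 0,\qquad\text{where }g:=K\big(\eta\,(H-H\log H)\big).
\end{equation}
The function $z-z\log z$ increases on $[0,1]$. Hence $g$ is nonnegative and nonincreasing in $u$, and $\eta(1-\tau g)$ is admissible for small $\tau>0$. By \eqref{fixed} the gradient of $\mathcal E$ in $\eta$ is $\ell(H)+HK(\eta H)=1-H$. Together with \eqref{russo} this yields
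$$0\ \geq\ \frac d{d\tau}\Big|_{\tau=0}J\big(\eta(1-\tau g),H\big)\ =\ (\eta g,F-H)+\epsilon\,(\eta,g).$$
Now \eqref{key} forces $(\eta,g)=0$. As $H>0$, this means $(\eta,K\eta)=0$, and $\Phi(\eta)=0$ by \eqref{trivial}. So the maximum of $J$ is at most zero. Letting $\epsilon\to0$ finishes the proof.
\end{proof}

Given a bounded $X$, we will choose $\theta\geq2\sup |X|$ and put $Z=\theta/2-X$ and $w=(\theta-c)_+$. Then
\begin{equation}\label{translate}
\theta-2\int_0^\infty\ell(H)\,du=2\,\EE X+2\,\mathcal S(X),\qquad(w-Z-Z')_+=(X+X'-c)_+ .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm1}]
Let $q$ be an equivariant coupling. Then $\|wq\|\geq\theta-\mathfrak C(q)$. The function $w$ vanishes for distant pairs, and $\|w\|<\infty$ by \eqref{push}. For $x\in B_0$, condition $q(x,y)1_{w>0}$ on $x$, $y$ and the configuration in a large neighbourhood of $B_0$. Extend the result equivariantly and trim it. By martingale convergence and \eqref{trim} we obtain, for any $\epsilon>0$, an equivariant partial coupling $\hat q$ with
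$$\|w\hat q\|\ \geq\ \theta-\mathfrak C(q)-\epsilon,$$
where $\hat q(x,y)$ vanishes unless $w(x,y)>0$ and depends only on the points within a fixed distance of $x$.

Let $R$ be large compared with these two ranges. Since $G$ is sofic, there is a finite labelled graph $\Sigma$ in which a fraction at least $1-\epsilon$ of the vertices $v$ is good, meaning that there is a labelled isomorphism $g\mapsto vg$ from the $R$-ball of the Cayley graph onto the $R$-ball at $v$. Put $S=\Sigma\times B_0$, with the measure $tm$ on each copy of $B_0$. Near a good $v$ we identify $(vg,y)$ with $gy\in M$. Use these charts to define $w$ and $\hat q$ for pairs whose red point lies over a good vertex, and set both to zero for all other pairs. The charts of nearby good vertices differ by elements of $G$, so the result is a partial coupling on $S$.

In a finite bipartite graph every partial coupling is a convex combination of partial matchings. Hence $\EE W\geq(1-\epsilon)\rho(S)\|w\hat q\|$. By Proposition \ref{finite}, \eqref{translate} and \eqref{push},
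$$\EE W\ \leq\ \rho(S)\big(\theta-\mathcal M_f(X)\big).$$
As $\epsilon\to0$ we get $\mathfrak C(q)\geq\mathcal M_f(X)$. The explicit bounds are \eqref{logistic} and \eqref{gumbel}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cube}]
Rescale to the cube $S$ of volume $N$. Then $c=|x-y|^p$ has the profile $f(s)=(s/v_n)^{p/n}$, and the minimal cost is at least $N\theta-W$. Replacing the two samples by Poisson processes of intensity one changes $\EE W$ by at most $2\theta\sqrt N$. Now apply Proposition \ref{finite} and \eqref{translate}, and note that $\MP(af)=a\,\MP(f)$ for $a>0$.
\end{proof}

\section{The limiting tree}\label{s:tree}

In the \emph{Poisson weighted infinite tree} $\mathcal T$, the edges from each vertex to its children carry labels $s_1<s_2<\dots$ which form a Poisson process of intensity one on $\R_+$, independently for all vertices. It is unimodular, that is, it satisfies the mass transport principle \cite{A,AL}. An edge with label $s$ has cost $c=f(s)$.

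\begin{lemma}\label{local}
Fix $a$ and $k$. Join red and blue points if $s_t\leq a$, and label the edge by $s_t$. As $t\to0$, the $k$-neighbourhood of a typical point of either colour converges in law to the $k$-neighbourhood of the root of $\mathcal T$, restricted to labels at most $a$.
\end{lemma}

\begin{proof}
All edges have length at most $r$, where $te^{hr}\leq Ca$. Reveal the neighbours of one vertex at a time. Suppose that the $j$ vertices found so far have mutual distances at least $L$, and let $x$ be the next to be explored. Consider the part of $B(x,r)$ which lies within distance $L$ of $x$ or within distance $r$ of another vertex found so far. By \eqref{lens} its intensity is at most $Cja\,e^{-hL/2}+Cte^{hL}$. Outside this part the Poisson process is unexplored, and new points there have no neighbour other than $x$ among the known vertices. Two new points are closer than $L$ with probability at most $Cate^{hL}$. By \eqref{intensity}, up to these errors the new labels converge to a Poisson process of intensity one on $[0,a]$. The number of steps is tight, again by \eqref{intensity}. Let $t\to0$ and then $L\to\infty$.
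\end{proof}

For $0<\theta\leq\infty$, a \emph{$\theta$-solution} is a measurable function $X$ of $\mathcal T$ such that almost surely
\begin{equation}\label{rde}
X\ =\ \min\Big\{\theta/2,\ \min_i\big(f(s_i)-X_i\big)\Big\},
\end{equation}
where $X_i$ is the same function of the subtree of the $i$-th child.

\begin{lemma}\label{solutions}
\begin{itemize}
\item[i)] For $f(s)=s^\alpha$ and $\theta<\infty$ there is a bounded $\theta$-solution.
\item[ii)] For $f(s)=s$ there is a logistic $\infty$-solution.
\item[iii)] For $f=\log$ there is an $\infty$-solution with $e^X$ exponential of mean one.
\end{itemize}
\end{lemma}

\begin{proof}
i) We use W\"astlund's method of upper and lower valuations \cite{Wa}. For $Z=\theta/2-X$ the equation reads $Z=\max\{0,\max_i(w_i-Z_i)\}$. Only the positive $w_i=\theta-f(s_i)$ matter. They form a Poisson process whose intensity $\nu$ is finite and has a positive density on $(0,\theta)$. Iterate the equation, starting from zero. The even iterates increase to some $Z^-$ and the odd ones decrease to some $Z^+$, with $0\leq Z^-\leq Z^+\leq\theta$ and $Z^\pm=\max\{0,\max_i(w_i-Z^\mp_i)\}$. A positive maximum is attained only once, so the Mecke formula gives
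$$\PP(Z^\pm>0)\ =\ \int\PP\big(w>Z^\pm+\tilde Z^\mp\big)\,\nu(dw),$$
where $\tilde Z^\mp$ is an independent copy of $Z^\mp$. The right hand side is the same for both signs. On the other hand $\PP(Z^\pm=0)=\exp(-\int\PP(Z^\mp<w)\,\nu(dw))$. Therefore $\PP(Z^-<w)=\PP(Z^+<w)$ for almost all $w\in(0,\theta)$, and $Z^-=Z^+$.

\medskip
ii) Aldous \cite{A} showed that the logistic law solves \eqref{rde} in distribution. Bandyopadhyay \cite{B} proved that the resulting stationary solution is a measurable function of $\mathcal T$.

\medskip
iii) For $Y=e^X$ the equation reads $Y=\min_is_i/Y_i$. If the $Y_i>0$ are iid and independent of the $s_i$, then $Y$ is exponential with mean $1/\EE Y_1$. Let $(Y_i,\tilde Y_i)$ be iid pairs with means one. Since $\min\{Y,\tilde Y\}=\min_is_i/\max\{Y_i,\tilde Y_i\}$,
\begin{equation}\label{moebius}
\EE\max\{Y,\tilde Y\}\ =\ 2-\frac1{\EE\max\{Y_1,\tilde Y_1\}}.
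\end{equation}
Let $Y^{(k)}$ be the $k$-th iterate, starting from $1$. Applying \eqref{moebius} $k$ times to the bound $\EE\max\{1,Y^{(l)}\}\leq2$ gives $\EE\max\{Y^{(k)},Y^{(k+l)}\}\leq1+\frac1{k+1}$. That is,
$$\EE\big|Y^{(k)}-Y^{(k+l)}\big|\ \leq\ \frac2{k+1}.$$
So $Y^{(k)}$ converges in $L^1$. By \eqref{moebius} the recursion is continuous in $L^1$, and the limit solves it.
\end{proof}

Fix one of these solutions. For neighbours $x,y$ in $\mathcal T$ let $X(y|x)$ be its value on the tree rooted at $y$ with the branch through $x$ removed. We call $c(x,y)-X(y|x)$ the \emph{offer} of $y$ to $x$. By unimodularity \eqref{rde} holds for all these trees, and the offers to a vertex are distinct. As in \cite{A}, the edge $xy$ is \emph{selected} if
$$c(x,y)\ <\ X(x|y)+X(y|x).$$
By \eqref{rde} this means that the offer of $y$ is the smallest offer to $x$ and is below $\theta/2$. Hence the selected edges form a partial matching. It is perfect if $\theta=\infty$. By the Mecke formula the label of the selected edge at the root has the density
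\begin{equation}\label{density}
s\ \mapsto\ \PP\big(X+X'>f(s)\big).
\end{equation}

\begin{lemma}\label{treecost}
Let $u_0$ be the probability that the root is unmatched. The expected cost of the selected edge at the root, counted as zero if there is none, is $\mathcal M_f(X)-\theta u_0$. For $\theta=\infty$ it is $\mathcal M_f(X)$.
\end{lemma}

\begin{proof}
By \eqref{density} the expected cost is
$$2\int_0^\infty\EE\big[X\,1_{f(s)<X+X'}\big]\,ds-\int_0^\infty\EE\big(X+X'-f(s)\big)_+\,ds .$$
Let $F$ be the tail of the smallest offer to the root. It is continuous, agrees with the tail of $X$ below $\theta/2$, and $F(\theta/2)=u_0$. The offers form a Poisson process, so $\int_0^\infty\PP(f(s)-X'<u)\,ds=-\log F(u)$. Thus the first integral is
$$\EE[-X\log F(X)]\ =\ \int_{-\infty}^{\theta/2}u\;d(F\log F-F)-\frac\theta2\,u_0\log u_0 .$$
Integration by parts turns this into $\mathcal S(X)+\EE X-\theta u_0/2$. For $\theta=\infty$ the terms with $u_0$ are absent.
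\end{proof}

\section{Construction}\label{s:con}

The selected matching can be imitated on $M$ by a local rule, which leaves a little mass unused. We have to show that this defect can be repaired at small cost, uniformly in $t$. The tool is an expansion property of equivariant sets.

For $a\geq1$ define $r$ by $te^{hr}=a$. Write $x\sim y$ if $x$ and $y$ have different colours and $d(x,y)\leq r$. For equivariant $\phi$ on the red and $\psi$ on the blue points put
$$e(\phi,\psi)\ :=\ \Av{\phi(x)\sum_{y\sim x}\psi(y)}.$$
Let $A$ and $B$ be equivariant sets of red and blue points. Let $\bar\phi(x)$ be the probability that a red point added at $x$ belongs to $A$, and define $\bar\psi(y)$ in the same way from $B$. These are deterministic $G$-invariant functions. By the Mecke formula and \eqref{margulis},
\begin{equation}\label{mean}
C^{-1}a\,|A||B|\ \leq\ e(\bar\phi,\bar\psi)\ \leq\ Ca\,|A||B|.
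\end{equation}

\begin{lemma}\label{mixing}
For every $\epsilon>0$ there is $C_\epsilon$, independent of $t,a,A$ and $B$, such that
$$\big|e(1_A,1_B)-e(\bar\phi,\bar\psi)\big|\ \leq\ \epsilon a\sqrt{|A||B|}+C_\epsilon e^{-a/C_\epsilon}.$$
\end{lemma}

On a fixed graph such estimates come from the regular representation \cite{LN}. Here the graph is itself the source of randomness, so we first condition on a thin part of it. This is close in spirit to the work of Chifan and Ioana \cite{CI}.

\begin{proof}
Keep each point with a small probability $\sigma$. The kept and the discarded points form independent Poisson processes $\omega'$ and $\omega''$. Let $e'$ be the form $e$ of the kept graph, with means taken per kept point. Then $e'=\sigma e$ for both pairs of functions in the statement. Put $a'=\sigma a$ and $\|\phi\|_2^2=\av{\phi^2}$.

\medskip
i) \emph{Pruning.} Degrees in the kept graph are Poisson with mean at most $C_1a'/2$, where $C_1\ge1$ does not depend on $\sigma$. Call a kept point $x$ bad if its degree exceeds $C_1a'$, or if more than $\sigma a'$ of its kept neighbours form a set of diameter at most $r+\delta$. By \eqref{lens} there is $L=L(\sigma)$ such that $B(x,r+\delta)\cap B(y,r+\delta)$ has volume at most $\sigma e^{hr}/2$ whenever $d(x,y)\geq L$. A set of neighbours as above lies in $B(x,L)$, or in such an intersection for a neighbour $y$. The mean number of kept points of one colour in these regions is at most $C(\sigma)$, respectively $\sigma a'/2$. By the Mecke formula and Poisson tail bounds, the mean number of edges at bad points is at most $C(\sigma)e^{-a/C(\sigma)}$.

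Delete these edges and call the resulting form $e^\circ$. The remaining graph depends only on $\omega'$. Its degrees are at most $C_1a'$, so
\begin{equation}\label{degree}
|e^\circ(\phi,\psi)|\ \leq\ C_1a'\,\|\phi\|_2\|\psi\|_2 .
\end{equation}
Fix $o\in M$ and direct each edge towards its endpoint nearer to $o$. By \eqref{cap} all out-degrees are at most $\sigma a'$. By the Schur test, the adjacency operator has $\ell^2$ norm at most $2\sqrt{C_1\sigma}\,a'$.

\medskip
ii) \emph{The discarded points.} For kept points let $\phi'=\EE[1_A|\omega']$ and $\psi'=\EE[1_B|\omega']$. Then
$$e^\circ(1_A,1_B)\ =\ e^\circ(\phi',\psi')+e^\circ(1_A-\phi',1_B-\psi').$$
Given $\omega'$, the values $(1_A-\phi')(x)$ and $(1_B-\psi')(y)$ are centred functions of $\omega''$. The chaos expansion maps them isometrically and equivariantly to vectors $\xi_x,\zeta_y$ in $\bigoplus_{j\geq1}L^2((M\times\{\text{red},\text{blue}\})^j)$. Let $P_g$ be multiplication by the indicator that the first variable lies in $gB_0$. These projections are mutually orthogonal and sum to the identity. Translating the $g$-th term by $g^{-1}$, we get, with sums over the remaining edges,
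$$\EE\sum_{x\in B_0}\sum_{y\sim x}(\xi_x,\zeta_y)=\sum_{g\in G}\EE\sum_{x\in B_0}\sum_{y\sim x}(P_g\xi_x,P_g\zeta_y)=\EE\sum_{x}\sum_{y\sim x}(P_{id}\xi_x,P_{id}\zeta_y).$$
In the same way $\EE\sum_x\|P_{id}\xi_x\|^2=\EE\sum_{x\in B_0}\|\xi_x\|^2$, and likewise for $\zeta$. The bound on the adjacency operator now gives
$$|e^\circ(1_A-\phi',1_B-\psi')|\ \leq\ 2\sqrt{C_1\sigma}\,a'\sqrt{|A||B|}.$$

\medskip
iii) \emph{The kept points.} Conditioning a function of $\omega$ on $\omega'$ multiplies the variance of its $j$-th chaos by $\sigma^j$. With the Mecke formula this gives $\|\phi'-\bar\phi\|_2^2\leq\sigma|A|$ and $\|\psi'-\bar\psi\|_2^2\leq\sigma|B|$. By \eqref{degree},
$$|e^\circ(\phi',\psi')-e^\circ(\bar\phi,\bar\psi)|\ \leq\ 2C_1\sqrt\sigma\,a'\sqrt{|A||B|}.$$
Add the errors, divide by $\sigma$, and choose $\sigma$ with $4C_1\sqrt\sigma\leq\epsilon$.
\end{proof}

Let $\mathcal N(A)$ be the set of neighbours of $A$.

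\begin{corollary}\label{expansion}
There is $C_2\geq3$ such that, for $a\geq C_2$, every equivariant set $A$ of points of one colour with $|A|\geq C_2e^{-a/C_2}$ satisfies
$$|\mathcal N(A)|\ \geq\ \min\{2|A|,\,3/4\}.$$
\end{corollary}

\begin{proof}
Let $A$ be red and suppose that $|\mathcal N(A)|<2|A|$. All but an exponentially small fraction of the points have degree at least $a/C$. So Lemma \ref{mixing} for $B=\mathcal N(A)$ and \eqref{mean} give
$$|A|\ \leq\ C|A|^2+C\epsilon|A|+C_\epsilon e^{-a/C_\epsilon},$$
with $C$ independent of $\epsilon$. If $\epsilon$ is small and $C_2$ is large in terms of $\epsilon$, this implies $|A|\geq1/(2C)$. Now let $B$ consist of the blue points outside $\mathcal N(A)$. Then $e(1_A,1_B)=0$, hence $|A||B|\leq C\epsilon+C_\epsilon e^{-a/C_\epsilon}$. For small $\epsilon$ and large $C_2$ we obtain $|B|\leq1/4$.
\end{proof}

\begin{proposition}\label{completion}
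Let $c$ be as in Lemma \ref{duality}, with $c\leq D(1+s_t)^D$. There is $C(D)$ such that for every $\theta>0$ and every equivariant partial coupling $q$,
$$\mathfrak c_t\ \leq\ \mathfrak C(q)+\theta\,(1-\|q\|)+C(D)/\theta .$$
\end{proposition}

\begin{proof}
Let $\phi,\psi$ be as in Lemma \ref{duality}. After adding the same constant to both, we may assume that $0$ is a median of the even mixture of their laws. Then
\begin{equation}\label{median}
|\{\phi>u\}|+|\{\psi>u\}|\ \leq\ 1\qquad(u\geq0),
\end{equation}
and the same holds for $-\phi,-\psi$. Put $\phi^*(\beta)=\inf\{u\geq0:|\{\phi>u\}|\leq\beta\}$, and define $\psi^*$ likewise. For $0<\beta<1$ take $a=C_2\log(C_2/\beta)$, and let $\tau(\beta)$ be the maximum of $c$ on $\{te^{hd}\leq a\}$. Then $\int_0^1\tau^2\,d\beta$ is bounded in terms of $D$. We claim that
\begin{equation}\label{quantile}
\phi^*(\beta)\ \leq\ \psi^*(2\beta)+\tau(\beta).
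\end{equation}
Let $u=\psi^*(2\beta)$ and $A=\{\phi>u+\tau(\beta)\}$. Then $\mathcal N(A)\subset\{\psi>u\}$, so $|\mathcal N(A)|\leq2\beta$. If $|A|>\beta$, Corollary \ref{expansion} forces $|\mathcal N(A)|\geq3/4$. Then $\beta\geq3/8$, while $|A|\leq1/4$ by \eqref{median}. This contradiction proves \eqref{quantile}.

For $T\geq0$ put $z=\psi^*(2\beta)-T$. By \eqref{quantile},
$$\av{(\phi-T)_+}-\av{(\psi-T)_+}\ \leq\ \int_0^1\big[(z+\tau)_+-2z_+\big]\,d\beta\ \leq\ \int_0^1\tau\,1_{|z|<\tau}\,d\beta .$$
Averaging over $T\in[0,\theta/2]$, we find $T$ for which this is at most $4\theta^{-1}\int\tau^2$. The same argument for $(-\psi,-\phi)$, with the colours exchanged, gives a level $T'\in[0,\theta/2]$. Let $\tilde\phi,\tilde\psi$ be the truncations of $\phi,\psi$ to $[-T',T]$. Then
$$\av\phi-\av\psi\ \leq\ \av{\tilde\phi}-\av{\tilde\psi}+C(D)/\theta .$$
Since $c\geq0$, we still have $\tilde\phi(x)-\tilde\psi(y)\leq c(x,y)$. Integrate this against $q$, and use $|\tilde\phi|,|\tilde\psi|\leq\theta/2$ for the unused mass. This gives $\av{\tilde\phi}-\av{\tilde\psi}\leq\mathfrak C(q)+\theta(1-\|q\|)$. Lemma \ref{duality} finishes the proof.
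\end{proof}

From now on $\mathfrak c_t$ refers to the cost $c_t$ of (A) or (B).

\begin{proposition}\label{upper}
In case \textup{(A)}, $\limsup_{t\to0}\mathfrak c_t\leq\MP(f)$. In case \textup{(A)} with $\alpha=1$ and in case \textup{(B)}, $\limsup_{t\to0}\mathfrak c_t\leq\mathcal M_f(X)$, where $X$ is the $\infty$-solution of Lemma \ref{solutions}.
\end{proposition}

\begin{proof}
Take a solution from Lemma \ref{solutions}. The indicator that an edge is selected is an integrable function of its label $s$ and of the two independent trees at its ends. Approximate it in $L^1$ by a function with values in $[0,1]$ which vanishes for $s\notin[1/a,a]$ and depends continuously on the first $k$ generations of edges with labels at most $a$. Then trim. The estimate \eqref{trim} also holds on $\mathcal T$. So the mass and the cost of the resulting partial coupling of $\mathcal T$ can be made arbitrarily close to those of the selected matching.

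Apply the same rule on $M$, with weight zero before trimming wherever the relevant neighbourhood is not a tree. This defines equivariant partial couplings. By Lemma \ref{local} their mass and cost converge, as $t\to0$, to the values on $\mathcal T$.

In case (A) use the $\theta$-solution $X_\theta$. Lemma \ref{treecost} and Proposition \ref{completion} give
$$\limsup_{t\to0}\mathfrak c_t\ \leq\ \mathcal M_f(X_\theta)+C/\theta\ \leq\ \MP(f)+C/\theta,$$
and we let $\theta\to\infty$.

For the $\infty$-solutions the unused mass can be made arbitrarily small. Fix $L>0$ and $\theta<\infty$, and apply Proposition \ref{completion} to the cost $\max\{c_t,-L\}+L$. We find that $\limsup\mathfrak c_t$ is at most $C(L)/\theta$ plus the mean of $\max\{f,-L\}$ under the density \eqref{density}. Let $\theta\to\infty$, then $L\to\infty$, and use Lemma \ref{treecost}.
\end{proof}

\section{Uniqueness}\label{s:u}

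In this section $f(s)=s$ or $f=\log$, and $X$ is the $\infty$-solution. The next lemma adapts Aldous' essential uniqueness theorem \cite{A} to couplings and to the logarithmic profile.

\begin{lemma}\label{treeunique}
Let $q\geq0$ be random weights on the edges of $\mathcal T$ which sum to one at every vertex, and assume that $(\mathcal T,q)$ is unimodular. Then the expected cost at the root is at least $\mathcal M_f(X)$. Equality holds only if $q$ is the selected matching.
\end{lemma}

\begin{proof}
Let $X^1_x<X^2_x$ be the two smallest offers to $x$, and put $\varphi(x)=(X^1_x+X^2_x)/2$. This is integrable at the root $x_0$. For a selected edge $xy$ we have
$$c(x,y)\ =\ X^1_x+X^2_y\ =\ X^2_x+X^1_y.$$
For any other edge $c(x,y)$ is at least each of these two sums. Hence $c(x,y)\geq\varphi(x)+\varphi(y)$. Call an edge \emph{tight} if equality holds. By mass transport the cost of $q$ is at least $2\,\EE\varphi(x_0)$, with equality if and only if $q$ charges only tight edges. Selected edges are tight, so $2\,\EE\varphi(x_0)=\mathcal M_f(X)$ by Lemma \ref{treecost}.

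The gap $X^2-X^1$ is the same at both ends of a tight edge. A tight edge which is not selected carries the second smallest offer to both of its ends. Suppose that $q$ charges only tight edges and gives weight less than one to the selected edge at the root. Since the weights sum to one at each vertex, there is an infinite tight path $x_0,x_1,\dots$ in which $x_kx_{k+1}$ is selected exactly for even $k$. Along it, $x_{k+1}$ is the child with the smallest offer to $x_k$. Let $D_k$ be the gap between the two smallest offers from the children of $x_k$. For even $k$ we get
\begin{equation}\label{gap}
D_k\ \geq\ X^2_{x_k}-X^1_{x_k}\ =\ X^2_{x_0}-X^1_{x_0}\ >\ 0.
\end{equation}

We show that this has probability zero along the path which always follows the child with the smallest offer. The costs $f(s_i)$ have the intensity $\nu(u)\,du$, where $\nu(u)=1_{u>0}$, respectively $\nu(u)=e^u$. The offers from the children form a Poisson process with density $\EE\,\nu(u+X)$, which is at least $1/2$ for $u\geq0$. Given the offers, the subtree of a child with offer $u$ has the law of $\mathcal T$ reweighted by $\nu(u+X)$. This weight is a nondecreasing function of $X$ alone. Therefore, given the offers from the children of $x_0,\dots,x_{k-1}$, the smallest offer from a child of $x_k$ is nonnegative with probability at least $\PP(X\geq0)$, and the larger ones still form a Poisson process with the same density. So $D_k<\epsilon$ has conditional probability at least $\PP(X\geq0)(1-e^{-\epsilon/2})$. Hence $\inf_kD_{2k}=0$ almost surely, which excludes \eqref{gap}.
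\end{proof}

\begin{proposition}\label{limit}
In case \textup{(A)} with $\alpha=1$ and in case \textup{(B)}, $\mathfrak c_t\to\mathcal M_f(X)$. If $q_t$ are optimal couplings, the labelled graph of Lemma \ref{local} with the weights $q_t$ converges in law to $\mathcal T$ with the selected matching.
\end{proposition}

\begin{proof}
Optimal couplings exist for small $t$, by Proposition \ref{upper} and by Lemma \ref{duality} applied to $c_t$ plus a constant. Choose the colour of the root by a fair coin. The weights lie in $[0,1]$. So by Lemma \ref{local} every sequence $t\to0$ has a subsequence along which the weighted graphs converge, for all $a$ and $k$, to some $(\mathcal T,q)$. The mass transport principle passes to the limit.

By \eqref{intensity} and \eqref{costs}, the sum of the negative parts of $c_t$ over all pairs with $s_t\leq1/a$ has mean $O(a^{-1}\log a)$ per point, uniformly in $t$. Moreover $\mathfrak c_t$ is bounded above. Hence \eqref{costs} shows that the mass of $q_t$ on $\{s_t>a\}$ is $O(1/\log a)$. Thus $q$ sums to one at every vertex, and by Fatou's lemma its cost is at most $\liminf\mathfrak c_t$ along the subsequence. Both claims now follow from Proposition \ref{upper} and Lemma \ref{treeunique}.
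\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
The group $G$ is finitely generated and linear. By Malcev's theorem it is residually finite, hence sofic. Theorem \ref{thm1} and Proposition \ref{upper} give the limit $\MP(s^\alpha)$. For $\alpha=1$ it equals $\pi^2/6$ by Proposition \ref{limit} and \eqref{logistic}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
By Proposition \ref{limit} and \eqref{gumbel},
$$h\,\frac{\W_p(\lambda,\mu)^p-r_t^p}{p\,r_t^{p-1}}-2\bar b\ \to\ 1-2\gamma .$$
Since $r_t\to\infty$, this says that $\W_p(\lambda,\mu)=r_t+(2\bar b+1-2\gamma)/h+o(1)$. In $\HH^2$ we have $h=1$ and $2\bar b=-\log\pi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm4}]
Part i) follows from Proposition \ref{limit}, because the limit is a perfect matching. So does iii), the two densities being \eqref{density} for the two variables of section \ref{s:test}. For ii), the coupling $\bar q=(q_t+q_t')/2$ is optimal as well. At every red point
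$$\sum_y|q_t-q'_t|\ \leq\ 2\sum_y\min\{\bar q,1-\bar q\}\ \leq\ 4\big(1-\max_y\bar q\big),$$
and the mean of the right hand side tends to zero by i).
\end{proof}

\begin{thebibliography}{99}

\bibitem{A} D.~Aldous, The $\zeta(2)$ limit in the random assignment problem, \emph{Random Structures Algorithms} 18 (2001), 381--418.

\bibitem{AL} D.~Aldous and R.~Lyons, Processes on unimodular random networks, \emph{Electron. J. Probab.} 12 (2007), 1454--1508.

\bibitem{AST} L.~Ambrosio, F.~Stra and D.~Trevisan, A PDE approach to a 2-dimensional matching problem, \emph{Probab. Theory Related Fields} 173 (2019), 433--477.

\bibitem{B} A.~Bandyopadhyay, Endogeny for the logistic recursive distributional equation, \emph{Z. Anal. Anwend.} 30 (2011), 237--251.

\bibitem{Bi} G.~Birkhoff, Extensions of Jentzsch's theorem, \emph{Trans. Amer. Math. Soc.} 85 (1957), 219--227.

\bibitem{CI} I.~Chifan and A.~Ioana, Ergodic subequivalence relations induced by a Bernoulli action, \emph{Geom. Funct. Anal.} 20 (2010), 53--67.

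\bibitem{DCELU} M.~D'Achille, N.~Curien, N.~Enriquez, R.~Lyons and M.~\"Unel, Ideal Poisson--Voronoi tessellations on hyperbolic spaces, arXiv:2303.16831.

\bibitem{GT} M.~Goldman and D.~Trevisan, Convergence of asymptotic costs for random Euclidean matching problems, \emph{Probab. Math. Phys.} 2 (2021).

\bibitem{G} F.~Guerra, Broken replica symmetry bounds in the mean field spin glass model, \emph{Comm. Math. Phys.} 233 (2003), 1--12.

\bibitem{HBM} J.~Houdayer, J.~H.~Boutet de Monvel and O.~C.~Martin, Comparing mean field and Euclidean matching problems, \emph{Eur. Phys. J. B} 6 (1998), 383--393.

\bibitem{H} M.~Huesmann, Optimal transport between random measures, arXiv:1206.3672; \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 52 (2016), 196--232.

\bibitem{HW} M.~Huesmann and A.~Wachtel, Asymptotic transportation cost of the optimal matching subject to different boundary conditions, arXiv:2611.17066.

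\bibitem{LP} G.~Last and M.~Penrose, \emph{Lectures on the Poisson Process}, Cambridge University Press, 2018.

\bibitem{LN} R.~Lyons and F.~Nazarov, Perfect matchings as IID factors on non-amenable groups, \emph{European J. Combin.} 32 (2011), 1115--1125.

\bibitem{M} G.~A.~Margulis, Applications of ergodic theory to the investigation of manifolds of negative curvature, \emph{Funct. Anal. Appl.} 3 (1969), 335--336.

\bibitem{MP85} M.~M\'ezard and G.~Parisi, Replicas and optimization, \emph{J. Physique Lett.} 46 (1985), 771--778.

\bibitem{MP88} M.~M\'ezard and G.~Parisi, The Euclidean matching problem, \emph{J. Physique} 49 (1988), 2019--2025.

\bibitem{Mo} J.-C.~Mourrat, Nonconvex interactions in mean-field spin glass models, \emph{Probab. Math. Phys.} 2 (2021).

\bibitem{Sh} L.~S.~Shapley, Complements and substitutes in the optimal assignment problem, \emph{Naval Res. Logist. Quart.} 9 (1962), 45--48.

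\bibitem{SY} Y.~Spinka and O.~Yakir, Optimal factor matchings for point processes on non-amenable unimodular graphs, arXiv:2601.08983.

\bibitem{T} M.~Talagrand, Matching random samples in many dimensions, \emph{Ann. Appl. Probab.} 2 (1992), 846--856.

\bibitem{V} C.~Villani, \emph{Optimal Transport: Old and New}, Springer, 2009.

\bibitem{Wa} J.~W\"astlund, Replica symmetry of the minimum matching, \emph{Ann. of Math.} 175 (2012), 1061--1091.

\end{thebibliography}

\end{document}
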